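# Better Data, Worse Proofs: PAC Verification from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who can obtain only noisy labels wants to check a classifier that an untrusted provider trained on correct labels. Is this provider at least as convincing as one whose labels are as noisy as the client's? We show that it is not, and we determine the size of the gap. We work in the PAC verification model, where each of the verifier's labels is flipped with an unknown, point-dependent probability of at most $\eta<\frac12$.

We prove three results. First, a prover that samples the verifier's own noisy distribution can certify error $\varepsilon$ for the class of $d$ thresholds, or of all functions on $d$ points, to a verifier with $\tilde O(\sqrt d/\varepsilon)$ samples. Second, a prover with correct labels can do so with $O(d^{1-1/k})$ verifier samples for every fixed $\varepsilon>2/(1+\mathsf T_k(2/\eta-3))$, where $\mathsf T_k$ is the Chebyshev polynomial. Third, these exponents and thresholds are optimal, by a lower bound that holds for every class of VC dimension $d$, even if the prover knows the target and the input distribution exactly. At high accuracy, the complexity for functions on $d$ points is
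$$\Theta\Big(\tfrac d\varepsilon\sqrt{\log d}\;e^{-2\sqrt{\ln\rho\,\ln d}}\Big)$$
for an explicit constant $\rho=\rho(\eta)$. Thus perfect data saves the verifier a factor of only $d^{o(1)}$ over learning, while noisy data saves a factor of $\sqrt d$.

> *In God we trust. All others must bring data.*
>
> Commonly attributed to W. Edwards Deming

## 1 Introduction

One reason to delegate a learning task is that someone else has better data. A provider may employ expert annotators, while its client makes do with cheap and unreliable ones. If the client does not trust the provider, it must check the result against those unreliable labels.

Goldwasser, Rothblum, Shafer, and Yehudayoff (2020), henceforth GRSY, introduced *PAC verification* to study the checking of delegated learning. They showed that for a class of multi-thresholds, a prover can reduce the verifier's sample complexity roughly quadratically. Both parties in that protocol sample the same distribution. GRSY close by asking whether a prover with more accurate labels can give the verifier an advantage.

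It is tempting to assume that better labels can at least do no harm. We examine this assumption.

**Question 1 (Better data vs. the same data).** *Is a prover with correct labels always as useful as a prover that shares the verifier's noisy data source?*

**Question 2 (The value of knowing the truth).** *How many noisy samples does a verifier need when the honest prover knows the target function and the input distribution exactly?*

The answer to Question 1 is no, by a nearly quadratic margin. We obtain it by answering Question 2 up to constant factors.

### 1.1 Verification from Noisy Labels

We use the bounded noise model of Massart and Nédélec (2006). There is a target $f$ in a known class, and the verifier's label at $x$ differs from $f(x)$ with an unknown probability $\eta(x)\le\eta$.

Suppose that a proposed hypothesis disagrees with 10% of the verifier's labels. It might be perfect, with noise causing all the disagreement. It might also be wrong on 10% of the domain, with no noise at all. A prover that samples the noisy distribution can predict where the disagreements will occur, and such a prediction is cheap to test. A prover with correct labels knows that the disagreements are noise, but it cannot predict them.

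#### 1.1.1 Related Models

**Noise of a known rate.** If $\eta(x)=\eta$ everywhere, a hypothesis of error $e$ disagrees with the labels at rate $\eta+(1-2\eta)e$. The verifier can estimate $e$ directly, so the class plays no role. This extends the observation of GRSY that noiseless realizable verification is trivial.

**Tolerant testing.** Testing identity to a distribution on $d$ points takes $\Theta(\sqrt d)$ samples, and tolerating a constant perturbation raises this to $\Theta(d/\log d)$ (G. Valiant & Valiant, 2011). Canonne, Jain, Kamath, and Li (2022) determine the tradeoff up to a logarithmic factor. Our verifier also needs tolerance, but label noise leaves the input distribution unchanged. Those lower bounds do not transfer: at every fixed accuracy, our protocol uses polynomially fewer than $d$ samples.

### 1.2 Our Setting

We compare two kinds of honest prover. A *matched* prover samples the same noisy distribution as the verifier. A *clean* prover has information about the input distribution and the target, but none about the verifier's noise. In both cases the verifier must be sound against arbitrary provers. Section 1.6 gives the definitions.

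Our protocols concern two classes of VC dimension $d$:

- $\mathcal C_d$ is the class of all functions $[d]\to\{0,1\}$.
- $\mathcal T_d$ is the multi-threshold class of GRSY. It consists of the functions $(0,d]\to\{0,1\}$ that have the form $\mathbb 1(x\ge t_j)$ on each block $(j-1,j]$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
$$a=\frac2\eta-3,\qquad \rho=a+\sqrt{a^2-1},\qquad \varepsilon_k=\frac{2}{1+\mathsf T_k(a)} .$$
The sequence $1=\varepsilon_0>\varepsilon_1>\cdots$ decays like $\rho^{-k}$.

### 1.3 Overview of Results

We begin with the baseline.

**Theorem (Informal version of Theorem 2.1).** *With a matched prover, the verifier needs only $O(\sqrt d/\varepsilon)$ samples for $\mathcal C_d$, and $\tilde O(\sqrt d/\varepsilon)$ samples for $\mathcal T_d$.*

*Proof idea.* The prover divides the domain into cells and declares the mass and noise rate of each one. A bad hypothesis forces this declaration to be far from the truth in Hellinger distance. ■

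Our main result determines the complexity with a clean prover.

**Theorem (Informal version of Theorems 3.1 and 4.1).** *With a clean prover, the verifier's optimal sample complexity is as follows.*

*(i) For fixed $\varepsilon<\frac12$ with $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, it is $\Theta(d^{1-1/k})$ for both $\mathcal C_d$ and $\mathcal T_d$.*

*(ii) For $\varepsilon\le\frac14e^{-\sqrt{\ln\rho\ln d}}$, it is $\Theta\big(\frac d\varepsilon\sqrt{\log d}\,e^{-2\sqrt{\ln\rho\ln d}}\big)$ for $\mathcal C_d$, and within a factor $O(\sqrt{\log d})$ of this for $\mathcal T_d$.*

*The protocols use one message and are doubly efficient. The lower bounds hold for every class of VC dimension $d$, for any number of rounds, and for improper verifiers.*

For example, at $\eta=\frac14$ and fixed $\varepsilon$, the orders of growth for both classes are:

| Accuracy | No prover | Clean prover | Matched prover |
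|---|---|---|---|
| $1/3<\varepsilon<1/2$ | $d$ | $1$ | $1$ |
| $1/25<\varepsilon<1/3$ | $d$ | $d^{1/2}$ | $d^{1/2}$ |
| $1/243<\varepsilon<1/25$ | $d$ | $d^{2/3}$ | $d^{1/2}$ |
| $1/2401<\varepsilon<1/243$ | $d$ | $d^{3/4}$ | $d^{1/2}$ |

Part (ii) applies to every fixed $\eta>0$, however small. At $\eta=0$, by contrast, $O(1/\varepsilon)$ samples suffice.

*Proof idea.* Regard each point as a coin that shows heads when the label disagrees with the hypothesis. Its heads probability is at most $\eta$ if the hypothesis is right there, and at least $1-\eta$ otherwise. Among $d$ equally likely coins, it takes about $d^{1-1/k}$ samples to see one coin $k$ times. Until then, the verifier observes only the first $k-1$ moments of the heads probabilities. A population with an $\varepsilon_{k-1}$ fraction of wrong coins can share these moments with a population that has none. Conversely, a Chebyshev polynomial of degree $k$ exposes any fraction above $\varepsilon_k$.

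At high accuracy, the adversary can give the coins total mass about $\varepsilon\rho^k$ and force degree $k$. Increasing $k$ demands larger collisions, but also makes the coins easier to sample. Optimizing $k$ gives (ii). The matching protocol chooses a separate degree for each cell according to its declared mass, and it must remain sound when those masses are false. ■

### 1.4 Further Related Works

Mutreja and Shafer (2023) proved an $\Omega(\sqrt d/\varepsilon^2)$ lower bound for agnostic verification of every class of VC dimension $d$. They also gave a protocol with $O(\sqrt d/\varepsilon^{2.5})$ verifier samples for unions of intervals. Our matched protocol follows their method of discretizing and testing identity, which goes back to GRSY. Its contribution is the dependence on $\varepsilon$ under bounded noise. Bun, Desai, and Ferreira Pinto (2026) develop the connection to identity testing further.

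Gur et al. (2024) study provers with membership queries to the same function that labels the verifier's samples. Ngo and Kim (2026) let the two parties hold different distributions, and accept a certificate when it describes a legitimate run of an algorithm on the verifier's distribution. We know of no earlier separation between provers with clean and noisy labels.

Our tools come from property estimation. Lower bounds by matching moments below the collision threshold appear in Raskhodnikova, Ron, Shpilka, and Smith (2009) and P. Valiant (2011). Wu and Yang (2019) use the duality between moment matching and Chebyshev polynomials. Accuracy-dependent exponents arise in the work of Kong and Valiant (2018) on estimating learnability. Tian, Kong, and Valiant (2017) estimate populations of coins through their moments. Lee and Valiant (2021) estimate the fraction of positively biased coins when the algorithm chooses which coin to flip. Our verifier has no such choice, and it does not know how often each coin appears.

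### 1.5 Preliminaries

Throughout, $d\ge2$ and $0<\varepsilon<\frac12$. We fix $\eta\in(0,\frac12)$ and a slack parameter $\kappa\in(0,1]$, and write $\gamma=1-2\eta$. Implicit constants depend only on $\eta$ and $\kappa$, unless another parameter is declared fixed.

Recall that $\mathsf T_k(\cos t)=\cos kt$. On $[1,\infty)$, the polynomial $\mathsf T_k$ is nondecreasing and satisfies $1\le \mathsf T_k(u)\le(2u)^k$. Since $\mathsf T_k(a)=(\rho^k+\rho^{-k})/2$,
$$\rho^{-k}\le\varepsilon_k=\frac{4\rho^k}{(1+\rho^k)^2}\le4\rho^{-k}.\tag{1}$$

**Notation 1.1.** *For $K\in\mathbb N\cup\{\infty\}$, let*
$$R_K(d)=\max_{k\in\mathbb N,\ k\le K}\;k\,\rho^{-k}d^{1-1/k},\qquad k_0=\sqrt{\ln d/\ln\rho}.$$

**Fact 1.2.**

*(i) If $n\ge d$, then $R_K(n)\le\frac nd R_K(d)$.*

*(ii) If $K\ge k_0$, then $R_K(d)=\Theta\big(d\sqrt{\log d}\,e^{-2\sqrt{\ln\rho\ln d}}\big)$.*

*(iii) For large $d$, the maximum defining $R_K(d)$ is attained at some $k\le2k_0$.*

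*Proof.* Part (i) holds term by term. The $k$-th term equals
$$d\,e^{-2\sqrt{\ln\rho\ln d}}\cdot k\rho^{-(k-k_0)^2/k}.$$
The factor after the dot is at least $k_0/\rho$ for $k=\lceil k_0\rceil$. It is at most $2k_0$ for $k\le2k_0$, and at most $k\rho^{-k/4}=O(1)$ for $k>2k_0$. This gives (ii) and (iii). ■

We use the following identity tester.

**Theorem 1.3** (Daskalakis, Kamath, & Wright, 2018)**.** *Given a distribution $\mathcal Q$ on $N$ outcomes and $\sigma>0$, an efficient test with $O(\sqrt N/\sigma)$ samples from $\mathcal P$ distinguishes $\mathcal P=\mathcal Q$ from $\sum_z\big(\sqrt{\mathcal P(z)}-\sqrt{\mathcal Q(z)}\big)^2\ge\sigma$, with probability at least $0.9$.*

### 1.6 Definition of Verification from Noisy Labels

**Definition 1.4.** *An* instance *for $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ consists of a distribution $\mu$ on $\mathcal X$, a target $f\in\mathcal H$, and a measurable noise function $\eta(\cdot):\mathcal X\to[0,\eta]$. A* clean sample *is $(x,f(x))$ with $x\sim\mu$. A* noisy sample *is a clean sample whose label is flipped independently with probability $\eta(x)$. The* error *of $h$ is $\mathrm{err}(h)=\mu(h\ne f)$.*

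The excess loss of $h$ on noisy samples lies between $\gamma\cdot\mathrm{err}(h)$ and $\mathrm{err}(h)$. Measuring accuracy on the verifier's distribution therefore changes $\varepsilon$ by at most a constant factor.

**Definition 1.5.** *A verifier draws at most $m$ independent noisy samples, interacts with a prover, and outputs a hypothesis or 'reject'. The proof system* verifies $\mathcal H$ with accuracy $\varepsilon$ *if the following hold on every instance.*

- ***Completeness.*** *With the honest prover, the verifier outputs a hypothesis of error at most $\varepsilon$ with probability at least $\frac23$.*
- ***Soundness.*** *With any prover, the verifier outputs a hypothesis of error greater than $\varepsilon$ with probability at most $\frac13$.*

**Definition 1.6.** *An honest prover is* matched *if it accesses the instance only through its own noisy samples. It is* clean *if its strategy depends on the instance only through $(\mu,f)$. We write $m_{\rm match}(\mathcal H,\varepsilon)$ and $m_{\rm clean}(\mathcal H,\varepsilon)$ for the least possible $m$ in each case.*

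In particular, a clean prover may use unlimited clean samples and membership queries. In our protocols, honest provers use only random samples, and both parties use $\mathrm{poly}(d,1/\varepsilon)$ samples and time. We call this *doubly efficient*. Like GRSY, we ignore the cost of representing real numbers.

### 1.7 Organization of this Paper

Section 2 introduces the certificates used by both protocols and treats matched provers. Section 3 gives the protocol for clean provers. Section 4 proves the lower bound and combines the results.

## 2 Efficient Verification with a Matched Prover

**Theorem 2.1.** *There are doubly efficient one-message protocols showing that*
$$m_{\rm match}(\mathcal C_d,\varepsilon)=O\Big(\frac{\sqrt d}\varepsilon\Big),\qquad m_{\rm match}(\mathcal T_d,\varepsilon)=O\Big(\frac{\sqrt{d\log\min\{d,1/\varepsilon\}}}\varepsilon\Big).$$

### 2.1 Certificates

To allow atoms to be divided, attach an independent uniform tag in $[0,1]$ to each sample point, and order the tagged points lexicographically. Hypotheses ignore the tag. We continue to write $\mu$ for the tagged distribution.

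A hypothesis $h$ in the class divides the tagged domain into at most $2d$ *rays*. For $\mathcal C_d$, the rays are the sets $\{x\}\times[0,1]$. For $\mathcal T_d$, each block is split at the threshold of $h$ into two rays, both directed away from the threshold. In either case, $\{h\ne f\}$ is a union of initial segments of at most $d$ rays. For $\mathcal C_d$, these segments are whole rays.

**Definition 2.2.** *A* certificate *with parameters $(Q,\tau,\zeta)$ consists of a hypothesis $h$ in the class, disjoint intervals called* cells, *and a declared mass $q_i\in[0,Q]$ for each cell, with $\sum_iq_i\le1$. Each cell lies in one ray, and the cells of a ray are consecutive and begin at its start. For $\mathcal T_d$ we also require*
$$q_i\le\frac\tau d+\zeta\sum_{j\text{ before }i\text{ in its ray}}q_j.\tag{2}$$
*In a* full *certificate, the cells cover every ray. In a* guarded *certificate, cells with $q_i=Q$ are called* guards, *and the cells of each ray either cover it or end with a guard.*

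The verifier can check these conditions without samples.

**Notation 2.3.** *Let $p_i$ be the true mass of cell $i$. Let $r_i$ be the probability that a noisy label in that cell disagrees with $h$. A cell is* wrong *if it is contained in $\{h\ne f\}$. Let $W$ be the set of wrong cells, and let $q(W)=\sum_{i\in W}q_i$.*

A wrong cell of positive mass has $r_i\ge1-\eta$. When $p_i=0$, the value of $r_i$ is immaterial.

The *outcome* of a sample is its cell together with the bit $\mathbb 1(y\ne h(x))$, or $\bot$ if it lies in no cell. We denote the distribution of the outcome by $\mathcal L(p,r)$.

**Claim 2.4 (Covering).** *If no guard is wrong, then $\{h\neq f\}$ is covered by a set $\Gamma$ of cells with $\sum_{i\in\Gamma}q_i\le(1+\zeta)q(W)+\tau$.*

*Proof.* For $\mathcal C_d$, take $\Gamma=W$. For $\mathcal T_d$, consider one of the at most $d$ rays on which $h$ errs. If all its cells are wrong, then none is a guard, so they cover the ray. Otherwise, the erroneous segment is covered by the wrong cells and the first cell that is not wrong. Apply (2) to that cell and sum over the rays. ■

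**Claim 2.5 (Efficient Generation).** *Let $J=1$ for $\mathcal C_d$, and let $J=2+\log_{1+\zeta}\max\{1,Qd/\tau\}$ for $\mathcal T_d$. Let $n\ge2dJ+1/Q$ for full certificates, and $n\ge2d(J+1)$ for guarded ones. For any $\xi>0$, a prover with $\mathrm{poly}(n,1/\xi)$ time and samples, either clean or noisy, can compute a certificate with at most $n$ cells such that, with probability at least $0.99$:*

- *$\mathrm{err}(h)\le\xi$; and*
- *$d_{\sf TV}(\mathcal L(p,r),\mathcal L(q,s))\le\xi$ for some rates $s_i\in[0,\eta]$.*

*A prover with noisy samples can also compute these rates.*

*Proof.* Let $\hat\mu$ be the product of the empirical distribution of the prover's labeled samples and the uniform distribution on tags. With $O(1/\xi'^2)$ samples, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with probability $0.99$, $\hat\mu$ is accurate to within $\xi'$ on every interval, with or without a specified label. This includes tagged intervals, since the mass of a tagged half-line is a convex combination of the masses of two untagged ones.

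Let $h$ minimize the empirical loss, which can be done separately on each point or block. The set $\{h\ne f\}$ consists of at most $d$ intervals on which both functions are constant. So the true excess loss of $h$ is at most $2d\xi'$, and $\mathrm{err}(h)\le2d\xi'/\gamma$.

Along each ray, give each successive cell the largest $\hat\mu$-mass that Definition 2.2 allows, and declare that mass. This is possible because $\hat\mu$ has no atoms. When the rest of the ray fits in one cell, take all of it. In a guarded certificate, stop at the first guard. For $\mathcal T_d$, the masses are $\frac\tau d(1+\zeta)^j$ for $j=0,1,\dots$ until they reach $Q$ or the ray ends. Thus each ray has at most $J$ cells of mass below $Q$, and there are at most $n$ cells in total.

We have $|p_i-q_i|\le\xi'$ and $\sum_ip_i\max\{0,r_i-\eta\}\le\mathrm{err}(h)$. Hence $s_i=\min\{r_i,\eta\}$ gives total variation distance $O(n\xi')$. A prover with noisy samples instead sets $q_is_i$ to the smaller of $\eta q_i$ and the empirical mass of disagreements in the cell. This is within $\xi'$ of $p_i\min\{r_i,\eta\}$, so the same bound holds. Take $\xi'$ to be a small multiple of $\xi/n$. ■

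### 2.2 The Protocol

Set $\zeta=1$, $\tau=\varepsilon/4$ and $c=1-2\sqrt{\eta(1-\eta)}$. If $d\le1/\varepsilon$, use guarded certificates with $Q=\varepsilon$. Otherwise, use full certificates with $Q=1/d$. Claim 2.5 permits $n=O(d)$ for $\mathcal C_d$ and $n=O(d\log\min\{d,1/\varepsilon\})$ for $\mathcal T_d$.

> **Protocol 1: Verification with a matched prover**
>
> 1. The prover sends a certificate with at most $n$ cells, and rates $s_i\in[0,\eta]$.
> 2. The verifier rejects a malformed message. Otherwise, it applies Theorem 1.3 to its outcomes, with $\mathcal Q=\mathcal L(q,s)$ and $\sigma=c\varepsilon/12$.
> 3. The verifier outputs $h$ if the test accepts, and rejects otherwise.

*Proof of Theorem 2.1.* The verifier uses $m=O(\sqrt n/\varepsilon)$ samples. Completeness follows from Claim 2.5 with $\xi=\min\{\varepsilon,1/(100m)\}$.

For soundness, suppose that $\mathrm{err}(h)>\varepsilon$. The contribution of cell $i$ to the sum in Theorem 1.3 is
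$$H_i=p_i+q_i-2\sqrt{p_iq_i}\Big(\sqrt{r_is_i}+\sqrt{(1-r_i)(1-s_i)}\Big).$$
Write $H=\sum_iH_i$. Every cell has $H_i\ge(\sqrt{p_i}-\sqrt{q_i})^2$, and hence $p_i\le2q_i+2H_i$. In a wrong cell, the expression in large parentheses is at most $1-c$, so $H_i\ge c(p_i+q_i)$.

If some guard is wrong, then $H\ge c\varepsilon$. Otherwise, Claim 2.4 gives
$$\varepsilon<\sum_{i\in\Gamma}p_i\le4q(W)+2\tau+2H\le\frac6cH+\frac\varepsilon2.$$
In both cases $H\ge\sigma$, so the verifier rejects with probability at least $0.9$. ■

## 3 Efficient Verification with a Clean Prover

A clean prover can still generate a certificate, but it cannot supply the rates $s_i$. The verifier must therefore accept all rates in $[0,\eta]$.

**Theorem 3.1.** *Let $K\in\mathbb N$ satisfy $(1+\kappa)\varepsilon_K\le\varepsilon$. There are doubly efficient one-message protocols showing that*
$$m_{\rm clean}(\mathcal C_d,\varepsilon)=O\Big(\frac{R_K(d)}\varepsilon\Big),\qquad m_{\rm clean}(\mathcal T_d,\varepsilon)=O\Big(\min\{K,\sqrt{\log d}\}\cdot\frac{R_K(d)}\varepsilon\Big).$$

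### 3.1 Warm-Up: Counting Disagreements

Suppose that $K=1$, and note that $\varepsilon_1=\eta/(1-\eta)$. The honest prover, of either kind, sends a hypothesis with error at most $\kappa\eta/2$. Its disagreement rate with the noisy labels is at most $(1+\kappa/2)\eta$. A hypothesis with error above $\varepsilon$ has disagreement rate above $(1-\eta)\varepsilon\ge(1+\kappa)\eta$. A constant number of samples distinguishes these cases, which proves Theorem 3.1 for $K=1$.

This test averages a linear function of the local disagreement rate. For smaller $\varepsilon$, we use polynomials of higher degree.

### 3.2 Scoring a Cell

**Claim 3.2.** *Let $B=5/\eta$. For each $k\ge1$, there is a function $\varphi_k:\{0,1\}^k\to[-B^k,B^k]$ whose mean $P_k(r)$ on independent Bernoulli$(r)$ bits satisfies*
$$P_k\ge0\text{ on }[0,1],\qquad P_k\le\varepsilon_k\text{ on }[0,\eta],\qquad P_k\ge1\text{ on }[1-\eta,1].$$

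*Proof.* Define
$$P_k(r)=\frac{1+\mathsf T_k(2r/\eta-1)}{1+\mathsf T_k(a)}=\sum_{j=0}^kc_jr^j,\qquad\varphi_k(b)=\sum_{j=0}^kc_j\,b_1\cdots b_j.$$
The three inequalities hold because $r\mapsto2r/\eta-1$ maps $[0,\eta]$ onto $[-1,1]$ and maps $1-\eta$ to $a$.

All roots of $\mathsf T_k(2r/\eta-1)$ are positive, so its coefficients alternate in sign. Evaluating at $r=-1$ shows that their absolute values sum to $\mathsf T_k(2/\eta+1)\le B^k$. Thus $\sum_j|c_j|\le(1+B^k)/2\le B^k$. ■

### 3.3 Testing a Certificate

Call a distribution of outcomes *ideal* if it equals $\mathcal L(q,s)$ for some rates $s_i\in[0,\eta]$. The next two tests draw $\mathrm{Poi}(m)$ samples, so the cell counts $N_i\sim\mathrm{Poi}(mp_i)$ are independent.

The first test checks the declared masses. It uses a standard $\ell_2$ statistic (see Chan, Diakonikolas, Valiant, & Valiant, 2014).

**Claim 3.3 (Mass Test).** *For a suitable $m=O(\|q\|_2/\sigma^2+1/\sigma)$, one can distinguish $p=q$ from $\|p-q\|_2\ge\sigma$ with probability at least $0.98$.*

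*Proof.* Let $\Delta=\|p-q\|_2$ and $Y=\sum_i\big((N_i-mq_i)^2-N_i\big)$. Then $\mathbb EY=m^2\Delta^2$, and
$$\mathrm{Var}\,Y=\sum_i\big(2m^2p_i^2+4m^3p_i(p_i-q_i)^2\big)\le2m^2\|p\|_2^2+4m^3\|p\|_2\Delta^2.$$
Accept if $Y\le m^2\sigma^2/2$. Since $\|p\|_2\le\|q\|_2+\Delta$, Chebyshev's inequality gives both guarantees. ■

The second test scores each cell that receives enough samples. By understating masses, a cheating prover could inflate the variance of the total score. The verifier prevents this by also computing a variance bound from the observed counts.

**Claim 3.4 (Score Test).** *Assign a degree $k_i\in[K]$ to each cell with $q_i>0$, and let $\pi_i=\mathbb P[\mathrm{Poi}(mq_i)\ge k_i]$. Summing over these cells, put*
$$\beta=\sum_iq_i\varepsilon_{k_i},\qquad v=\sum_i\frac{q_i^2B^{2k_i}}{\pi_i}.$$
*If $v\le10^{-4}\tau^2$, then there is a test with the following guarantees, each holding with probability at least $0.98$.*

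- ***Completeness.*** *It accepts if the outcomes are ideal.*
- ***Soundness.*** *It rejects if $q(W)\ge\beta+3\tau+K\|p-q\|_1$.*

*Proof.* Let $I_i=\mathbb 1(N_i\ge k_i)$ and $w_i=q_i/\pi_i$. When $I_i=1$, let $\Phi_i$ be the value of $\varphi_{k_i}$ on the first $k_i$ disagreement bits in cell $i$. Define
$$Z=\sum_iI_iw_i\Phi_i,\qquad U=\sum_iI_iw_i^2B^{2k_i}.$$
The test accepts if $U\le\tau^2/100$ and $Z\le\beta+\tau$.

For ideal outcomes, $\mathbb EU=v$, $\mathbb EZ\le\beta$ and $\mathrm{Var}\,Z\le v$. By the Markov and Chebyshev inequalities, the test rejects with probability at most $0.01+10^{-4}$.

For soundness, let $t_i=\min\{1,p_i/q_i\}$. If each point of a $\mathrm{Poi}(mq_i)$ sample is kept with probability $t_i$, the result is a $\mathrm{Poi}(m\min\{p_i,q_i\})$ sample. Considering the first $k_i$ points gives $\mathbb P[I_i=1]\ge\pi_it_i^{k_i}$. Therefore $G=\sum_{i\in W}I_iw_i$ stochastically dominates $G'=\sum_{i\in W}I'_iw_i$, where the $I_i'$ are independent Bernoulli$(\pi_it_i^{k_i})$ variables.

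We have $\mathrm{Var}\,G'\le v$, and Bernoulli's inequality gives
$$\mathbb EG'=\sum_{i\in W}q_it_i^{k_i}\ge q(W)-K\|p-q\|_1\ge\beta+3\tau.$$
So $G>\beta+2\tau$ except with probability $10^{-4}$.

Now condition on counts for which $G>\beta+2\tau$. If $U>\tau^2/100$, the test rejects. Otherwise, Claim 3.2 shows that $Z$ has conditional mean at least $G$ and conditional variance at most $U\le\tau^2/100$. Hence $Z\le\beta+\tau$ with probability at most $0.01$. ■

It remains to choose the degrees. Heavier cells need higher degrees to keep $\beta$ small, and they also receive more samples.

**Claim 3.5 (Efficient Verification).** *Fix $A\ge1$, let $n$ be sufficiently large in terms of $A$ and $\eta$, and let $2\le K\le A\sqrt{\ln n}$. Suppose that there are at most $n$ cells, each with $q_i\le A\tau\rho^K/n$. There is a test with $O(R_K(n)/\tau)$ samples that has the following guarantees, each holding with probability at least $0.9$.*

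- ***Completeness.*** *It accepts if the outcomes are ideal.*
- ***Soundness.*** *It rejects if $\|p-q\|_1\ge\tau/K$, or if $q(W)\ge\varepsilon_K\sum_iq_i+8\tau$.*

*Proof.* Run the mass test with $\sigma=\tau/(K\sqrt n)$. By Cauchy–Schwarz, it detects $\|p-q\|_1\ge\tau/K$. Since $\|q\|_2\le A\tau\rho^K/\sqrt n$, its cost is $O(K^2\rho^K\sqrt n/\tau)$. For $K=2$, this is $O(R_2(n)/\tau)$. For $K\ge3$, it is $n^{1/2+o(1)}/\tau$, whereas $R_K(n)=\Omega(n^{2/3})$.

Next, run the score test with $m=CR_K(n)/\tau$, for a large constant $C$. Let $k_i$ be the least $k\in[K]$ with $q_i\le\tau\rho^k/n$, or $K$ if there is none. By (1),
$$\beta\le4\tau+\varepsilon_K\sum_iq_i.$$
So Claim 3.4 gives the required guarantees, provided that $v\le10^{-4}\tau^2$.

To bound $v$, fix a cell and write $q=q_i$, $k=k_i$ and $\bar q=\tau\rho^k/n$. Then $q\le A\bar q$. Moreover, $q\le\bar q$ if $k=1$, and $q>\bar q/\rho$ if $k\ge2$. Splitting a Poisson variable into $k$ independent parts gives
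$$\pi_i\ge(1-e^{-mq/k})^k\ge2^{-k}\min\{1,mq/k\}^k.$$
The cell's contribution to $v$ is therefore at most
$$q^2(2B^2)^k+q^2\Big(\frac{2B^2k}{mq}\Big)^k.\tag{3}$$

Summed over all cells, the first term is at most $A^2\tau^2(2B^2\rho^2)^K/n$. This is $o(\tau^2)$, because $K\le A\sqrt{\ln n}$.

For the second term, the definition of $R_K(n)$ gives $k/m\le\bar q\,n^{1/k}/C$. In both cases $k=1$ and $k\ge2$, we have $q^2(\bar q/q)^k\le\bar q^2\rho^k$. So the second term of (3) is at most
$$n\,\bar q^2\rho^k\Big(\frac{2B^2}C\Big)^k=\frac{\tau^2}n\Big(\frac{2B^2\rho^3}C\Big)^k.$$
Thus $v\le10^{-4}\tau^2$ for large $C$ and $n$.

Finally, reject if the total number of requested samples exceeds 100 times its mean. This bounds the sample size and costs at most $0.01$ in completeness. ■

### 3.4 The Protocol

Assume that $K\ge2$, and set $\zeta=\kappa/22$ and $\tau=\zeta\varepsilon$. There are two regimes. In each, we take $n\ge2d$ large enough for Claims 2.5 and 3.5.

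- **Moderate accuracy: $K\le k_0$.** Use full certificates with $K'=K$ and $Q=2/n$. By (1), $\tau\rho^K\ge\zeta$. Hence $Q\le(2/\zeta)\tau\rho^{K'}/n$ and $J=O(K)$. We may take $n=O(d)$ for $\mathcal C_d$, and $n=O(dK)$ for $\mathcal T_d$.
- **High accuracy: $K>k_0$.** Use guarded certificates with $K'=\lceil3\sqrt{\ln n/\ln\rho}\,\rceil$ and $Q=\tau\rho^{K'}/n$. Here $J=O(\sqrt{\log n})$. We may take $n=O(d)$ for $\mathcal C_d$, and $n=O(d\sqrt{\log d})$ for $\mathcal T_d$.

In both regimes, Claim 3.5 applies with $K'$ in place of $K$, for a constant $A$.

> **Protocol 2: Verification with a clean prover**
>
> 1. The prover sends a certificate with at most $n$ cells. The verifier rejects a malformed message.
> 2. In the high accuracy regime, let $L=\lceil2\gamma^{-2}\ln(200n)\rceil$. The verifier draws $\lceil8L/Q\rceil$ samples. It rejects unless every guard receives at least $L$ samples, and a strict majority of the first $L$ agree with $h$.
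> 3. The verifier runs the test of Claim 3.5 with parameter $K'$. It outputs $h$ if the test accepts, and rejects otherwise.

*Proof of Theorem 3.1.*

- **Completeness.** Suppose first that the outcomes are ideal. By the Chernoff and Hoeffding bounds, each guard fails Step 2 with probability at most $1/(100n)$. So the verifier accepts with probability at least $0.89$. The honest prover uses Claim 2.5 with $\xi=\min\{\varepsilon,1/(100m)\}$, where $m$ bounds the verifier's total sample size. With probability $0.99$, its hypothesis is good and the verifier's entire sequence of outcomes is within total variation distance $0.01$ of an ideal one. The success probability exceeds $\frac23$.

- **Soundness.** Suppose that $\mathrm{err}(h)>\varepsilon$. If a guard is wrong, Step 2 rejects with probability at least $0.99$. If $\|p-q\|_1\ge\tau/K'$, Step 3 rejects with probability at least $0.9$. Otherwise, Claim 2.4 gives $\varepsilon<(1+\zeta)q(W)+2\tau$, so
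$$q(W)>\varepsilon-3\tau.$$
At moderate accuracy, $\varepsilon_{K'}\sum_iq_i\le\varepsilon/(1+\kappa)\le\varepsilon-11\tau$. At high accuracy, $\varepsilon_{K'}\sum_iq_i\le4\rho^{-K'}nQ=4\tau\le\varepsilon-11\tau$. In either case $q(W)\ge\varepsilon_{K'}\sum_iq_i+8\tau$, and Step 3 rejects with probability at least $0.9$.

- **Sample complexity.** At moderate accuracy, the cost is $O(R_K(n)/\varepsilon)$. At high accuracy, Step 2 costs $O\big(n\log n\cdot e^{-3\sqrt{\ln\rho\ln n}}/\varepsilon\big)$, so the total is $O(R_\infty(n)/\varepsilon)$. By Fact 1.2, the cost in both regimes is $O\big(\frac nd\cdot R_K(d)/\varepsilon\big)$. Substituting the values of $n$ gives the stated bounds.

- **Double efficiency.** Both $n$ and $1/\xi$ are polynomial in $d$ and $1/\varepsilon$, and all the statistics can be computed in polynomial time. ■

## 4 Lower Bound for Every VC Class

We now show that no class of VC dimension $d$ admits a better protocol than $\mathcal C_d$.

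**Theorem 4.1.** *Let $\mathcal H$ have VC dimension at least $d$, and let $K\in\mathbb N$ satisfy $(1+\kappa)\varepsilon\le\min\{\varepsilon_{K-1},\frac12\}$. Then*
$$m_{\rm clean}(\mathcal H,\varepsilon)=\Omega\big(R_K(d)/\varepsilon\big).$$
*For $K\le2$, the bound holds even if the honest prover knows the entire instance.*

### 4.1 Proof Idea

We construct two random instances with the same input distribution. In the first, the target is fixed and only the noise is random, so an honest clean prover always follows the same strategy. In the second, the target is changed on a hidden random set, and the noise is chosen to conceal the change. A cheating prover follows the honest strategy from the first instance.

### 4.2 Hiding Errors in the Noise

**Claim 4.2.** *For every integer $j\ge0$ and every $\theta\in[0,\varepsilon_j]$, there are distributions $\nu_0$ on $[0,\eta]$ and $\nu_1$ on $[0,\eta]\cup\{1-\eta\}$ that have the same moments up to degree $j$, with $\nu_1(\{1-\eta\})=\theta$. If $j\le1$, then $\nu_0$ is a point mass.*

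*Proof.* It suffices to treat $\theta=\varepsilon_j$, since smaller values follow by mixing $\nu_1$ with $\nu_0$.

Let $u_i=\cos(i\pi/j)$ for $0\le i\le j$, with $u_0=1$ when $j=0$. By Lagrange interpolation, every polynomial $g$ of degree at most $j$ satisfies
$$g(a)=\sum_{i=0}^j\ell_i\,g(u_i),\qquad\ell_i=\prod_{l\ne i}\frac{a-u_l}{u_i-u_l}.$$
Since $a>1$, the sign of $\ell_i$ is $(-1)^i$. Thus the positive measures
$$\sum_{i\text{ even}}\ell_i\delta_{u_i}\qquad\text{and}\qquad\delta_a+\sum_{i\text{ odd}}|\ell_i|\delta_{u_i}$$
have the same moments up to degree $j$.

Taking $g=(1+\mathsf T_j)/2$ and using $\mathsf T_j(u_i)=(-1)^i$ shows that their common total mass is $1/\varepsilon_j$. Normalize both measures and apply the map $u\mapsto\eta(1+u)/2$. This map sends $[-1,1]$ to $[0,\eta]$ and $a$ to $1-\eta$. For $j\le1$, there is only one even index, so $\nu_0$ is a point mass. ■

### 4.3 Proof

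*Proof of Theorem 4.1.* Let $n=d-1$, and let $x_0,x_1,\dots,x_n$ be shattered by $\mathcal H$. Fix $f_0\in\mathcal H$ that vanishes on these points.

**Bounded $d$.** Here $R_K(d)=O(1)$, so it suffices to prove $m=\Omega(1/\varepsilon)$. Give $x_1$ mass $2\varepsilon$ and $x_0$ the rest, with no noise. When the target is $f_0$, the honest prover makes the verifier output a hypothesis with $h(x_1)=0$ with probability at least $\frac23$. Change the target's value at $x_1$, and keep the same prover. If $m\le1/(40\varepsilon)$, this probability changes by at most $\frac1{20}$, which violates soundness.

From now on $d$ is large, and $o(1)$ terms are uniform in $\varepsilon$ and $K$.

**The two instances.** By Fact 1.2, the maximum defining $R_K(d)$ is attained at some $k\le\min\{K,2k_0\}$. Set
$$\theta=\min\{\varepsilon_{k-1},\tfrac12\},\qquad q=\frac{(1+\kappa)\varepsilon}{\theta n}.$$
The hypothesis of the theorem gives $nq\le1$. Also $\theta\ge\rho^{-k}/2=d^{-o(1)}$, so $\theta n\to\infty$.

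Let $\mu$ give mass $q$ to each of $x_1,\dots,x_n$, and the remaining mass to $x_0$. The label at $x_0$ is always $0$. Take $\nu_0$ and $\nu_1$ from Claim 4.2 with $j=k-1$.

- In world 0, draw $r_1,\dots,r_n$ independently from $\nu_0$. The target is $f_0$, and $\eta(x_i)=r_i$.
- In world 1, draw them independently from $\nu_1$. If $r_i=1-\eta$, set $f(x_i)=1$ and $\eta(x_i)=\eta$. Otherwise, set $f(x_i)=0$ and $\eta(x_i)=r_i$.

Both worlds produce legal instances, because the points are shattered. In both, a noisy label at $x_i$ equals $1$ with probability $r_i$.

Since $(\mu,f_0)$ is fixed, the honest clean prover has a single strategy $P_0$ throughout world 0. If $K\le2$, then world 0 is a single instance, so the same is true of any honest prover. Run the verifier with $P_0$ in both worlds, and suppose that
$$m\le\frac{k\,n^{-1/k}}{60\,q}.\tag{4}$$

**The verifier often accepts in world 1.** The probability that one of $x_1,\dots,x_n$ is sampled at least $k$ times is at most
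$$n\binom mkq^k\le n\Big(\frac{emq}k\Big)^k\le\Big(\frac e{60}\Big)^k<\frac1{20}.$$
Condition on any sequence of sample points for which this does not happen. The probability of a given label sequence is a product over $i$ of expectations of polynomials in $r_i$ of degree at most $k-1$. It is therefore the same in both worlds.

So the verifier's samples in the two worlds are within total variation distance $\frac1{20}$. Its output is a function of its samples and of the two parties' coins. By completeness in world 0, it outputs a hypothesis in world 1 with probability at least $\frac23-\frac1{20}$.

**The accepted hypothesis is bad.** The expected number of sampled points among $x_1,\dots,x_n$ is at most $nmq\le n\cdot kn^{-1/k}$. This is $o(n)$, because $k=O(\sqrt{\log d})$. Hence, with probability $1-o(1)$, at least $(1-o(1))n$ of these points are unseen.

Condition on such a sample and on all coins, which fixes the output. In world 1, the target values at unseen points remain independent Bernoulli$(\theta)$ variables. Since $\theta\le\frac12$, any fixed hypothesis errs on each of these points independently with probability at least $\theta$. As $\theta n\to\infty$, with probability $1-o(1)$ its error is at least
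$$(1-o(1))\,\theta nq=(1-o(1))(1+\kappa)\varepsilon>\varepsilon.$$

Thus the verifier outputs a bad hypothesis in world 1 with probability at least $\frac23-\frac1{20}-o(1)>\frac13$. Some instance in that world violates soundness. Therefore (4) is false, and
$$m>\frac{k\,\theta\,n^{1-1/k}}{60(1+\kappa)\varepsilon}=\Omega\Big(\frac{R_K(d)}\varepsilon\Big).\qquad■$$

**Remark 4.3.** *The bound also applies to the total number of noisy samples used by both parties. Suppose that the honest prover knows $(\mu,f)$ and draws $M$ noisy samples. The verifier could draw $M$ extra samples and send them over, which gives a protocol with a clean prover. So $m+M\ge m_{\rm clean}(\mathcal H,\varepsilon)$, however much clean data the prover has.*

### 4.4 The Separation

**Corollary 4.4.**

*(i) Fix $\varepsilon<\frac12$ with $\varepsilon_K<\varepsilon<\varepsilon_{K-1}$. For both $\mathcal C_d$ and $\mathcal T_d$, we have $m_{\rm clean}=\Theta(d^{1-1/K})$. If $K\ge2$, then $m_{\rm match}=\Theta(\sqrt d)$.*

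*(ii) If $\varepsilon\le\frac14e^{-\sqrt{\ln\rho\ln d}}$, then*
$$m_{\rm clean}(\mathcal C_d,\varepsilon)=\Theta\Big(\frac d\varepsilon\sqrt{\log d}\;e^{-2\sqrt{\ln\rho\ln d}}\Big),\qquad m_{\rm match}(\mathcal C_d,\varepsilon)=\Theta\Big(\frac{\sqrt d}\varepsilon\Big).$$
*For $\mathcal T_d$, both lower bounds hold, and both upper bounds hold with an extra factor $O(\sqrt{\log d})$.*

*Proof.* For (i), choose $\kappa$ small enough for Theorems 3.1 and 4.1, and note that $R_K(d)=\Theta(d^{1-1/K})$ for fixed $K$.

For (ii), take $\kappa=1$. Theorem 4.1 applies with $K=\lceil k_0\rceil$, since
$$\varepsilon_{K-1}\ge\rho^{-k_0}=e^{-\sqrt{\ln\rho\ln d}}.$$
Theorem 3.1 applies with any sufficiently large $K$. By Fact 1.2, the two bounds agree.

The statements about matched provers follow from Theorem 2.1 and the case $K=2$ of Theorem 4.1. In (ii), that case applies for all large $d$, and the case $K=1$ suffices for bounded $d$. ■

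For comparison, learning $\mathcal C_d$ without a prover takes only $O(d/\varepsilon)$ noisy samples. Indeed, with $c$ as in Section 2.2, pointwise majority has expected error at most $\sum_x\mu(x)e^{-cm\mu(x)}\le d/(cm)$. At high accuracy, then, a prover that knows the truth saves the verifier a factor of only $d^{o(1)}$.

## 5 Directions for Future Work

We have seen that the usefulness of a prover can depend on its knowledge of the verifier's errors, even when it already knows the correct answer.

Some quantitative questions remain. We have not determined the behavior exactly at a threshold $\varepsilon=\varepsilon_k$, or the dependence of the constants on $\eta$. At high accuracy, our bounds for $\mathcal T_d$ differ by a factor $O(\sqrt{\log d})$, which comes from the many scales at which a threshold can be misplaced.

It would also be interesting to find a class for which, at one fixed accuracy and noise level, a matched prover achieves $O(\sqrt d)$ verifier samples while a clean prover requires $\Omega(d)$. Finally, GRSY also suggest provers whose features have higher resolution than the verifier's. Can that kind of better data be a handicap as well?
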